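# Minimax Multi-class Positive and Unlabeled Learning from Arbitrarily Biased Dictionaries for Linearly Separable, Log-Concave Entity Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for positive and unlabeled (PU) learning in distantly supervised named entity recognition treat dictionary matches as a random sample of each entity class. A real dictionary lists some entities and never matches the others. We study matches that cover an adversarially chosen fraction $q\le 1/2$ of each class and include a fraction at most $\xi$ of false matches. We assume a linear classification head on $d$-dimensional embeddings, known class priors, and $C$ log-concave entity classes. The non-entity class is otherwise arbitrary. The learner has polynomially many unlabeled tokens and, per class, $n$ matches and $m\le d$ human-labeled mentions. For large $d$ and total entity mass at most $1/2$, we prove that the minimax error relative to that mass is, up to a factor $O(C)$,
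$$\min\left\{1,\ \frac{L}{\sqrt{\log(1/\zeta)}}+\left(\frac{L^2\log(e+d/L^2)}{m}\right)^{1/3}\right\},\qquad L=\log\frac1q,\quad \zeta=\min\Big\{\frac12,\ \xi+\frac dn\Big\}.$$
For fixed $C$, $q$ and target error, enough matches from a sufficiently precise dictionary therefore reduce the number of human labels from order $d$ to order $\log d$, whatever the bias. When there are no false matches, we also attain $O(\log d)$ labels in polynomial time.

**Keywords:** Named Entity Recognition, Distant Supervision, Positive and Unlabeled Learning, Selection Bias, Minimax Rates

## 1 Introduction

Distantly supervised named entity recognition (DS-NER) replaces human annotation with dictionary matching. Because dictionaries are incomplete, an unmatched token may still be an entity. PU learning accounts for this by treating matched tokens as positive and the corpus as unlabeled. Zhang, Cen and Zhang [1] developed a constraint multi-class PU estimator, CMPU, and bounded its estimation error.

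That bound assumes that the labeled positives are drawn from the class-conditional distributions. Dictionary matches are not. A dictionary that lists "aspirin" but not "remdesivir" matches the first name every time and the second never. Part of the class has labeling probability zero, so reweighting cannot repair the sample.

Learning can nevertheless go far beyond the dictionary. On BC5CDR in [1], reducing the recall of the distant labels from 67% to 12% lowers the $F_1$ score of CMPU only from 79 to 75. This raises a basic question about distant supervision: *how much human annotation does a dictionary save when only its coverage and precision are known?*

We answer it for a linear head on fixed embeddings with log-concave entity classes and known priors. Our method, **L**ist-based **M**ulti-class **PU** learning (LMPU), builds a short list of candidates from the matches and the unlabeled text. It uses human-labeled, or *gold*, mentions only to choose from the list. In this model our contributions are the following.

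- We prove an error bound for LMPU that holds for every selection bias and every distribution of the non-entity class (Theorem 3.1).
- With at most $d$ gold mentions per class, we prove a lower bound that matches it, up to a factor $O(C)$, in the dimension, coverage, precision and numbers of matches and gold mentions (Theorem 3.2).
- For fixed $C$, coverage and accuracy, and no false matches, we give a polynomial-time algorithm that uses $O(\log d)$ gold mentions (Theorem 3.3).

## 2 Related Work

### 2.1 Distantly Supervised NER

Shang et al. [2] train taggers from domain dictionaries. Peng et al. [3] formulate the task as binary PU learning, and Zhou et al. [4] and Zhang et al. [1] give multi-class estimators. Zhu et al. [5] find empirically that weakly supervised methods rely on a small clean set for model selection. Our results quantify how large that set must be.

### 2.2 PU Learning

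The analyses of du Plessis et al. [6] and Kiryo et al. [7] use unbiased positives. So does Liu et al.'s rule [8] of covering the positives with little unlabeled mass, on which LMPU builds. Lee et al. [9] allow imperfect unlabeled data but keep the positives unbiased.

Results for biased positives need additional structure. Examples are a lower bound on the labeling probability or on a weight ratio [10, 11], a labeling probability ordered like the class posterior [12], or a second unlabeled sample that shares the bias [13]. We make none of these assumptions.

### 2.3 Trusted Data and Log-Concave Geometry

Combining untrusted data with a few trusted points is the semi-verified model of Charikar et al. [14]. The closest result is by Chen et al. [15]. They estimate the mean of an identity-covariance Gaussian to accuracy $\varepsilon$ with a list of size $\exp(O(\log^2(1/\alpha)/\varepsilon^2))$, when an adversary adds points and a fraction $\alpha$ is clean. Our adversary removes most of each class, and the classes have unknown shape. Our lists must then grow with $d$. Rates logarithmic in the sample size also arise for Gaussian data missing not at random [16, 17].

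Our geometric tool, Lemma A.3, is a one-sided form of the covering estimate for polar centroid bodies in [18, Theorem 7.1]. We include a proof because a dictionary controls only one tail of a linear function. The proof uses Eldan's stochastic localization [19], applied to exponential tilts as in [20], with a potential in the style of Guan [21]. An eigenvalue count related to Lemma A.1 appears in [22].

The selection step follows the local entropy method of Le Cam and Birgé [23]. The efficient algorithm borrows random tensor contractions [24] and spectral outlier removal [25]. Cumulant bounds like the one it needs appear in the recent work on the Kannan–Lovász–Simonovits conjecture [26].

## 3 Methodology

We write $K$ and $c$ for large and small absolute constants, which may change between occurrences.

### 3.1 Learning Setup

A token has an embedding $x\in\mathbb R^d$ with law $U$ and a label $y\in\{0,\dots,C\}$, where $0$ means non-entity. The priors $\pi_i=\Pr(y=i)>0$, $1\le i\le C$, are known. Put $\pi=\sum_{i\ge1}\pi_i$, $\pi_{\min}=\min_{i\ge1}\pi_i$ and $R(f)=\Pr(f(x)\ne y)$. An *instance* satisfies three assumptions.

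- **(A1) Linear head.** There are affine functions $w_0,\dots,w_C$ with $y=\arg\max_i w_i(x)$, ties going to the smallest index. Thus $A_i=\{x:y=i\}$ is an intersection of $C$ halfspaces. A halfspace may be open, closed or all of $\mathbb R^d$.
- **(A2) Log-concave entity classes.** For $i\ge1$, the unknown law $P_i=U(\cdot\mid A_i)$ has a log-concave density.
- **(A3) Arbitrary dictionary.** The matches of type $i$ have law $(1-\xi_i)D_i+\xi_iN_i$, where $\xi_i\le\xi$, the law $N_i$ is arbitrary, and $D_i$ is any law with $D_i\le P_i/q$.

The learner knows $q\in(0,1/2]$ and $\xi\in[0,1]$. It receives $n_U$ unlabeled tokens from $U$. For each $i\ge1$, it also receives $n$ matches and $m$ gold mentions, the latter drawn from $P_i$. All draws are independent. Define
$$L=\log\frac1q,\qquad \ell=\log\Big(e+\frac d{L^2}\Big),\qquad \zeta=\min\Big\{\frac12,\ \xi+\frac dn\Big\},$$
$$\rho=\min\left\{1,\ \frac{L}{\sqrt{\log(1/\zeta)}}+\Big(\frac{L^2\ell}{m}\Big)^{1/3}\right\}.\tag{1}$$

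**Remark.** Suppose a dictionary marks tokens as type $i$ with recall at least $q$ and precision at least $1-\xi$. Then (A3) holds, with $D_i$ the law of the correctly marked tokens. The marking rule may depend on spelling, frequency, context or the true decision boundary.

### 3.2 LMPU Learning

For one entity class and the zero-one loss, the CMPU risk vanishes exactly when the predicted region contains all matches and has empirical unlabeled mass at most $\pi$. Under a biased dictionary, very different regions can have both properties. LMPU relaxes the two conditions and keeps one representative of each essentially different solution.

Let $K_0$ be a large absolute constant, and then $c_0$ a small one. If $C\rho>c_0$, LMPU returns $\hat f\equiv0$. Otherwise it sets
$$p=\frac{L^2}{4\rho^2},\qquad \varepsilon_0=K_0C\rho\le\frac1{10}.$$
For each type $i$, let $\hat\mu=\hat U/\pi_i$, where $\hat U$ is the empirical law of the unlabeled tokens. LMPU takes four steps.

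1. **Dictionary constraint.** Let $\mathcal W$ be the set of halfspaces that leave out at most a fraction $\zeta^{1/3}$ of the matches.
2. **Prior constraint.** Call a triple $(A,P,D)$, and its region $A$, *plausible* if all of the following hold:
   - $A$ is an intersection of $C$ members of $\mathcal W$, and $P$ is a log-concave law with $P(A)=1$;
   - $D$ is a law with $D\le P/q$ and $D(H^c)\le e^{-p}$ for all $H\in\mathcal W$;
   - $|\hat\mu(A\cap G)-P(G)|\le q\rho$ for every intersection $G$ of at most $3C+2$ halfspaces.
3. **List.** Let $J(A,A')=\hat\mu(A\triangle A')/\hat\mu(A\cup A')$ be the Jaccard pseudometric. Choose a maximal family $\mathcal N$ of plausible regions with pairwise distances above $\varepsilon_0$. It is finite because $\hat\mu$ has finite support.
4. **Selection.** Let $\hat A_i$ be a member of $\mathcal N$ containing the most gold mentions, or $\emptyset$ if $\mathcal N$ is empty.

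The prediction $\hat f(x)$ is the smallest $i$ with $x\in\hat A_i$, or $0$ if there is none.

### 3.3 Theoretical Results

All proofs are in the Appendix.

**Theorem 3.1 (Upper bound).** *Assume (A1)–(A3), $1\le m\le d$ and*
$$n_U\ge K\,\frac{Cd\log(2C)+\log(1/\pi_{\min})}{(\pi_{\min}\,q\rho)^2}.$$
*Then LMPU satisfies $\mathbb E R(\hat f)\le KC\pi\rho$.*

**Theorem 3.2 (Lower bounds).** *Fix any $C$ and any priors with $\pi\le1/2$, and let $d\ge K$. The following hold even for learners that know $U$.*

*(a) For $1\le m\le d$, every learner has $\mathbb E R(\hat f)\ge c\pi\rho$ on some instance.*

*(b) Let $\xi=0$, $\varepsilon\le c$ and $d\ge(L/\varepsilon)^4$. Suppose a procedure uses no gold mentions and outputs at most $N$ classifiers. If, on every instance, one of them has risk at most $c\pi\varepsilon$ with probability at least $1/2$, then $N\ge d^{\,cL^2/\varepsilon^2}$.*

LMPU searches over all plausible regions and is not an efficient algorithm. At fixed accuracy, a different construction of the list is efficient.

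**Theorem 3.3 (Polynomial time).** *For all $C$, $q$ and $\varepsilon>0$, there are a constant $M$ and a randomized algorithm with the following property. Assume (A1)–(A3) with $\xi=0$ and $d\ge2$, and let $n,n_U\ge d^M$ and $m\ge M\log d$. The algorithm uses $d^{O(M)}$ arithmetic operations and eigendecompositions, and $R(\hat f)\le\varepsilon$ with probability at least $0.9$.*

## 4 Implications

We report no experiments. This section reads off consequences of the theorems for fixed $C$, $\pi\le1/2$, enough unlabeled text and a small target risk $\varepsilon\pi$.

### 4.1 Impact of Dictionary Size

Suppose $\log(1/\zeta)$ exceeds a large multiple of $L^2/\varepsilon^2$. The necessary and sufficient number of gold mentions per class then has order
$$\frac{\log^2(1/q)\,\log\big(e+d/\log^2(1/q)\big)}{\varepsilon^3},$$
as long as this is below a small multiple of $d$. Coverage enters only through its logarithm. Without a dictionary, which is the case $\zeta=1/2$, even $d$ gold mentions leave risk of order $\pi$.

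### 4.2 Impact of Dictionary Precision

If $\log(1/\zeta)$ is below a small multiple of $L^2/\varepsilon^2$, then $d$ gold mentions again do not suffice. In the worst case, a dictionary may thus have low recall, but it must be very precise. The upper bound does not certify small error at precisions near 90%, such as those in [1].

### 4.3 Impact of the Constraint Factor

Running CMPU over a grid of constraint factors $\lambda$, random seeds and checkpoints produces a list without gold labels. By Theorem 3.2(b), that list cannot correct every dictionary unless its size grows polynomially with $d$. This holds for every network and every size of the validation set.

## 5 Conclusion

For linear heads and log-concave entity classes with known priors, we determined the value of an arbitrarily biased dictionary, up to a factor $O(C)$, when $m\le d$. At fixed coverage and accuracy, a sufficiently precise dictionary reduces human annotation exponentially, but cannot remove it.

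The sharp dependence on $C$ remains open, as does attaining the full rate (1) efficiently. The exponent in Theorem 3.3 comes from a compactness argument and is not explicit. Our model also leaves out dependent tokens, overlapping classes and fine-tuned embeddings.

# Appendix

We first collect notation and known facts. Lemmas A.1–A.4 show that few essentially different halfspaces contain a dictionary. Lemmas A.5 and A.6 turn this into a bound on the list, although the learner does not know the geometry of the class. The proofs of the theorems follow.

## Basic Notations

Log-concave laws are assumed to have densities. *Isotropic* means centered with identity covariance. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, $h$ for differential entropy and KL for relative entropy.

**(F1)** Log-concavity is preserved by projections, exponential tilts and conditioning on convex sets. An isotropic log-concave density on $\mathbb R$ or $\mathbb R^2$ is at most $Ke^{-c|x|}$. On $\mathbb R$ it is also at most $1$, gives $[0,\infty)$ mass at least $1/e$, and has a log-concave survival function. See [27].

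**(F2)** A log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is at most $K^k/\sqrt{\det\Sigma}$ [28].

**(F3)** If $Z$ is isotropic and log-concave, then $\sum_{j,k}(\mathbb E Z_iZ_jZ_k)^2\le8$ for every $i$ [29]. Also $\operatorname{Var}g(Z)\le K\,\mathbb E|\nabla g(Z)|^2$ for smooth $g$ [26]. The second bound is used only in Theorem 3.3.

**(F4)** Let $X$ have a compactly supported log-concave law $\nu$, and let $\theta_t=tX+W_t$ for an independent Brownian motion $W$. Given $\theta_t$, the law of $X$ is proportional to $e^{\theta_t\cdot x-t|x|^2/2}\nu(dx)$. Its covariance satisfies
$$d\Sigma_t=\sum_kH_k\,d\tilde W_k-\Sigma_t^2\,dt,$$
where $\tilde W$ is a Brownian motion and $(H_k)_{ij}$ is the centered third moment of that law [19, 20].

**(F5)** On a class of VC dimension $V$, the expected uniform deviation of an empirical law of $N$ points is at most $K\sqrt{V/N}$. Intersections of $k$ halfspaces have $V\le Kkd\log(2k)$.

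## Lemmas

For a law $\nu$ with covariance eigenvalues $\lambda_i$, put $\Psi(\nu)=\sum_i(|\log\lambda_i|-a)_+$, where $a$ is a large absolute constant.

**Lemma A.1.** *If $\mu$ and $\nu$ are log-concave and $\mu$ is isotropic, then $\Psi(\nu)\le4\,\mathrm{KL}(\nu\|\mu)$.*

*Proof.* Project $\mu$ and $\nu$ onto the span of $k$ eigenvectors of $\operatorname{Cov}\nu$, obtaining densities $g$ and $g'$. Sums below run over these eigenvectors. Let $I=\mathrm{KL}(g'\|g)\le\mathrm{KL}(\nu\|\mu)$. The Gaussian entropy bound and (F2) give
$$I\ge-h(g')-\log\|g\|_\infty\ge-\tfrac12\sum\log\lambda_i-Kk.$$

Next, $\sqrt{g(x)g(x_0)}\le g((x+x_0)/2)$ for all $x_0$. Hence
$$\int\sqrt g\le2^k\|g\|_\infty^{-1/2}\le2^ke^{h(g)/2}\le K^k.$$
Gibbs' inequality against $\sqrt g/\int\sqrt g$ gives $h(g')\le\frac12(I+h(g'))+Kk$. Since $h(g')\ge-\log\|g'\|_\infty$, (F2) yields
$$I\ge\tfrac12\sum\log\lambda_i-Kk.$$
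Apply the first bound on $I$ to the eigenvalues below $e^{-a}$ and the second to those above $e^a$. ∎

**Lemma A.2.** *There are absolute constants $K_1$ and $c_1\in(0,1)$ such that, in (F4), for $\beta\ge1$ and $T=1/(K_1\beta)$,*
$$\mathbb E\,\#\{i:\lambda_i(\Sigma_T)\le c_1\}\le K\big(\Psi(\nu)+de^{-\beta}\big).$$

*Proof.* Put $\delta=1/48$. Let $\gamma:\mathbb R\to(0,1)$ solve
$$\gamma'=\min\{\beta\gamma,\ \delta,\ 1-\gamma\},\qquad\gamma(0)=\delta/\beta.$$
It is increasing, equals $(\delta/\beta)e^{\beta y}$ for $y\le0$, and has $\gamma(24)\ge1/2$. The $C^2$ function $\psi(y)=\int_{-\infty}^y\gamma$ satisfies $\psi(y)\le e^{-\beta}+(y+1)_+$. For $0\le t\le T$ define
$$s_t=a+1+t/T,\qquad\phi_t(z)=\psi(z-s_t)+\delta\psi(-z-s_t),\qquad F_t=\sum_i\phi_t(z_i),$$
where $z_i=\log\lambda_i(\Sigma_t)$. Then $F_0\le\Psi(\nu)+2de^{-\beta}$.

Write $g_i=\phi_t'(z_i)$ and $\omega_i=\gamma(z_i-s_t)+\delta\gamma(-z_i-s_t)$. Let $\tau_{ijk}$ be the third moments of the whitened conditional law in an eigenbasis of $\Sigma_t$. The Hessian of $\operatorname{tr}f(\Sigma)$ in direction $H$ is $\sum_{ij}H_{ij}^2(f'(\lambda_i)-f'(\lambda_j))/(\lambda_i-\lambda_j)$. By Itô's formula, $F_t$ therefore has drift
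$$-\frac1T\sum_i\omega_i+\sum_k\lambda_k\Big(-g_k+\frac12\sum_{i,j}\tau_{ijk}^2\Gamma_{ij}\Big).\tag{2}$$
Here $\Gamma$ is symmetric and, for $z_i\ge z_j$,
$$\Gamma_{ij}=\frac{g_i-g_j}{e^{z_i-z_j}-1}-g_j,$$
interpreted by continuity at equality.

On $[z_j,z_i]$ we have $0\le\phi_t''\le\min\{2\delta,\beta(\omega_i+\omega_j)\}$. Also $-g_j\le\min\{\delta,\omega_j\}$. Hence
$$\Gamma_{ij}\le\min\{3\delta,\ 2\beta(\omega_i+\omega_j)\}.$$
Let $b=e^{a+26}$. If $\lambda_k\ge b$, then $g_k\ge1/4$, and by (F3) the $k$th bracket in (2) is at most $-1/4+12\delta=0$. By (F3) again, the other indices $k$ together contribute at most $(b+16b\beta)\sum_i\omega_i$.

With $K_1=17b$ the drift is nonpositive. Thus $F_t$ is a nonnegative local supermartingale, and $\mathbb EF_T\le F_0$. Every eigenvalue at most $c_1=e^{-a-27}$ contributes at least $\delta\psi(25)\ge\delta/2$ to $F_T$. ∎

**Lemma A.3.** *Let $\mu$ be isotropic and log-concave. Let $\nu\le e^{M}\mu$ be a compactly supported log-concave law, and put $\Lambda(v)=\log\mathbb E_\nu e^{v\cdot(X-\mathbb E_\nu X)}$. For $1\le p\le d$, the set $\{v:\Lambda(v)\le p,\ |v|\le p\}$ can be covered by*
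$$\exp\big(Kp\log(ed/p)+KM\log(ep)\big)$$
*balls of radius $K\sqrt p$.*

*Proof.* We construct an observation that locates $v$ near a low-dimensional subspace while carrying little information about $v$.

Take $\beta=\log(ed/p)$ and $T=1/(K_1\beta)$. Let $\Sigma(\theta)$ be the covariance of the law proportional to $e^{\theta\cdot x-T|x|^2/2}\nu(dx)$. Let $E(\theta)$ be the span of its eigenvectors with eigenvalue at most $c_1$.

Given $v$ with $\Lambda(v)\le p$, define a law $Q_v$ as follows. Draw $s$ uniformly from $[0,1/2]$, draw $X$ from $\nu_{sv}\propto e^{sv\cdot x}\nu$, and set $\theta=sv+TX+W_T$. The conditional covariance of $X$ given $(s,\theta)$ is $\Sigma(\theta)$.

Convexity and $\Lambda\ge0$ give $\partial_s\Lambda(sv)\le2p$ for $s\le1/2$. Hence
$$\mathrm{KL}(\nu_{sv}\|\nu)=s\,\partial_s\Lambda(sv)-\Lambda(sv)\le p,\qquad \mathrm{KL}(\nu_{sv}\|\mu)\le p+M.$$
Lemmas A.1 and A.2, applied to $\nu_{sv}$, give $\mathbb E\dim E(\theta)\le K(p+M)$. Conditioning reduces variance on average, so
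$$c_1\,\mathbb E\operatorname{dist}(v,E(\theta))^2\le\mathbb E\,v^\top\Sigma(\theta)v\le2\int_0^{1/2}\partial_s^2\Lambda(sv)\,ds\le4p.$$
Put $r=16\sqrt{p/c_1}$ and $k=K(p+M)$ with $K$ large. By Markov's inequality, the event
$$\mathcal E_v=\{\dim E(\theta)\le k,\ \operatorname{dist}(v,E(\theta))\le r/4\}$$
has $Q_v(\mathcal E_v)\ge1/2$.

Now let $v_1,\dots,v_N\in\{\Lambda\le p\}$ be $r$-separated and within $2r$ of a point $v_0$. Define $Q$ by drawing $s$ as before, $X\sim\nu$, and $\theta=sv_0+TX+W_T$. The chain rule gives
$$\mathrm{KL}(Q_{v_j}\|Q)\le p+r^2/(2T)\le Kp\beta.$$
By data processing, $Q(\mathcal E_{v_j})\ge e^{-Kp\beta}$. Each $\theta$ belongs to at most $9^k$ of these events, because the corresponding projections onto $E(\theta)$ are $r/2$-separated in a ball of radius $2r$. Therefore
$$\log N\le Kp\log(ed/p)+KM.\tag{3}$$

By convexity, $4^{-j}\{\Lambda\le p\}\subseteq\{\Lambda\le4^{-j}p\}$. For $0\le j\le\log_4p$, inequality (3) with $4^{-j}p$ in place of $p$ thus bounds the number of balls of radius $2^jr$ needed to cover the part of $\{\Lambda\le p\}$ in any ball of radius $2^{j+1}r$. The largest of these radii exceeds $p$. Summing the logarithmic bounds over $j$ proves the lemma. ∎

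**Lemma A.4.** *Let $P$ be isotropic and log-concave, and let $D\le e^{2L}P$ be a law, where $L\ge\log2$. Let $KL^2\le p\le d$ and $B\ge0$. The unit vectors $u$ with $D(u\cdot x<-B)\le2e^{-p}$ can be covered by $\exp(Kp\log(ed/p))$ balls of radius $K(B+L)/\sqrt p$.*

*Proof.* Take such vectors $u_1,\dots,u_N$, separated by a large multiple of $(B+L)/\sqrt p$. It suffices to bound $N$. Since $D$ need not be log-concave, we first replace it. Consider the convex function
$$\Phi(x)=\frac1N\sum_j(-u_j\cdot x-B)_+.$$
Cauchy–Schwarz gives $\mathbb E_D\Phi\le(2e^{-p})^{1/2}e^L\le e^{-p/3}$. Intersect $\{\Phi\le3e^{-p/3}\}$ with a large ball to obtain a compact convex set $G$ with $D(G)\ge1/2$. Then $\nu=P(\cdot\mid G)$ is log-concave and $\nu\le e^{3L}P$. The tail bound in (F1) gives $|\mathbb E_\nu X|\le KL$.

At least half of the indices satisfy $\mathbb E_\nu(-u_j\cdot X-B)_+\le6e^{-p/3}$. Fix one, and put $Z=-u_j\cdot(X-\mathbb E_\nu X)$. For $B'=K(B+L)\ge1$ we have
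$$\nu(Z\ge B')\le6e^{-p/3},\qquad\nu(Z\ge0)\ge1/e.$$
Log-concavity of the survival function yields $\nu(Z\ge z)\le e^{-pz/(4B')}$ for $z\ge B'$. With $\sigma=p/(8B')\le p$, integration gives $\mathbb E_\nu e^{\sigma Z}\le e^{p/8}+1\le e^p$.

Thus at least $N/2$ of the vectors $-\sigma u_j$ lie in the set of Lemma A.3, with $M=3L$. They are separated by a large multiple of $\sqrt p$, so each covering ball holds at most one. Finally, $L\log(ep)\le Kp$. ∎

For the next two lemmas, fix a type and assume $C\rho\le c_0$. By (1),
$$KL^2\le p,\qquad p\ell\le m\rho\le d,\qquad\log(ed/p)\le2\ell,\qquad\zeta\le e^{-4p}.\tag{4}$$

A *cell* is a set $S=A\cap H_1\cap\dots\cap H_C$, where $(A,P,D)$ is plausible and $H_1,\dots,H_C\in\mathcal W$. Plausible regions are cells. We have $D(S)\ge1-Ce^{-p}\ge1/2$, and hence $P(S)\ge q/2$. The conditional laws $P_S$ and $D_S$ satisfy
$$D_S\le e^{2L}P_S,\qquad D_S(H^c)\le2e^{-p}\ \ (H\in\mathcal W),\qquad|\hat\mu(G\mid S)-P_S(G)|\le4\rho,\tag{5}$$
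for every intersection $G$ of at most $2C+2$ halfspaces. These bounds hold for every representation of a cell.

**Lemma A.5.** *For every cell $S$, the cells $S'$ with $J(S,S')\le3/4$ can be split into at most $N_0=e^{KCp\ell}$ groups of $J$-diameter at most $\varepsilon_0$.*

*Proof.* Fix a representation of each cell, and choose coordinates in which $P_S$ is isotropic. We first show that each $P_{S'}$ is nearly isotropic.

Suppose a slab $G$ has $P_S(G)\ge15/16$. By (5), $\hat\mu(S\setminus G)\le\frac18\hat\mu(S\cup S')$. Since $\hat\mu(S\cap S')\ge\frac14\hat\mu(S\cup S')$, we obtain $\hat\mu(G\mid S')\ge1/8$, and so $P_{S'}(G)\ge1/10$. The same holds with $S$ and $S'$ exchanged.

For a unit vector $u$, let $\alpha$ and $\sigma^2$ be the mean and variance of $u\cdot x$ under $P_{S'}$. Apply these implications to the slabs $\{|u\cdot x|\le4\}$ and $\{|u\cdot x-\alpha|\le4\sigma\}$. The density bound in (F1) gives $1/80\le\sigma\le80$. The slabs must meet, so $|\alpha|\le324$. Consequently, all one- and two-dimensional orthogonal projections of $P_{S'}$ have densities at most $Ke^{-c|x|}$.

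Write $H(u,b)=\{u\cdot x+b\ge0\}$ with $|u|=1$, ignoring boundaries. Then
$$P_{S'}\big(H(u,b)\triangle H(u',b')\big)\le K\big(|u-u'|+|b-b'|\big)e^{-c|b|}\quad\text{if }|b-b'|\le1.\tag{6}$$
To see this, rotate $u$ to $u'$ in their plane and then translate. The mass swept per unit angle is at most $\int|t|Ke^{-c\sqrt{b^2+t^2}}dt$, and the mass swept per unit translation is at most $Ke^{-c|b|}$.

We now classify the halfspaces that define the cells $S'$. Each has full $P_{S'}$-mass, so $b\ge-324$. Put $\mathbb R^d$ and all those with $b>\sqrt p$ into one class. Cut $[-324,\sqrt p]$ into at most $Kp$ intervals of length at most $1/\sqrt p$. For each interval, let $B$ be the positive part of its right endpoint, and split the directions according to Lemma A.4. That lemma applies to $(P_S,D_S)$ by (4) and (5).

There are at most $e^{Kp\ell}$ classes. By (6), two halfspaces in one class differ, under every $P_{S'}$, by at most
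$$K(B+L)e^{-cB}/\sqrt p\le K\rho.$$
For the first class the bound is $Ke^{-c\sqrt p}\le K\rho$.

Group the cells by the classes of their $2C$ halfspaces. If $S'$ and $S''$ are in one group, then $P_{S'}(S'')\ge1-KC\rho$, and symmetrically. By (5), $J(S',S'')\le KC\rho$. This determines $K_0$. ∎

Cells with small overlap may have very different covariances. The next lemma connects them through intermediate cells.

**Lemma A.6.** *If $(A,P,D)$ is plausible and $j\ge1$ is an integer, then at most $N_0^{3j}$ members $A'$ of $\mathcal N$ satisfy $P(A')\ge2^{-j}$.*

*Proof.* Let $(A',P',D')$ be plausible with $P(A')\ge2^{-j}$. Move each halfspace of $A'$ outward by $s\in[0,\infty]$, and call the intersection $A'_s$. The moved halfspaces remain in $\mathcal W$, so $A\cap A'_s$ is a cell. Its $P$-mass increases continuously from $P(A')$ to $1$.

We can therefore pass from $A$ to $A\cap A'$ in at most $j$ steps through nested cells, each step keeping at least half of the $P$-mass. By (5), each step has $J$-length at most $1/2+4\rho\le0.6$.

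Plausibility and $P(A')\ge q/2$ give $P'(A)\ge P(A')-2q\rho\ge2^{-j-1}$. The same construction thus joins $A'$ to $A\cap A'$ in $j+1$ steps.

We claim that the cells reachable from $A$ within $k$ steps of length at most $0.6$ split into at most $N_0^k$ groups of diameter at most $\varepsilon_0$. This is clear for $k=0$. Every cell one step from a group lies within $0.6+\varepsilon_0\le3/4$ of a fixed member of that group, so Lemma A.5 gives the induction step. Each group holds at most one member of $\mathcal N$, and $2j+1\le3j$. ∎

## Proof of Theorems 3.1, 3.2 and 3.3

### Proof of Theorem 3.1

If $C\rho>c_0$, then $R(\hat f)=\pi\le KC\pi\rho$. Assume otherwise. Since $R(\hat f)\le\sum_iU(\hat A_i\triangle A_i)$, it suffices to show that $\mathbb E\,U(\hat A_i\triangle A_i)\le KC\pi_i\rho$. Fix $i$, write $(A,P,D)=(A_i,P_i,D_i)$, and put $e(A')=1-P(A')$.

*The true triple is plausible.* Let $\Omega_1$ be the event that $|\hat U-U|\le\pi_iq\rho$ on all intersections of at most $4C+2$ halfspaces. By (F5) and McDiarmid's inequality, it fails with probability at most $\pi_{\min}e^{-d}\le K\pi_i\rho$.

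Let $\Omega_2$ be the event that the empirical and true laws of the matches differ by at most $\zeta^{1/3}/2$ on all halfspaces. By (F5), Markov's inequality and (4), it fails with probability at most $K\zeta^{1/6}\le K\rho$.

On $\Omega_2$, the halfspaces of $A$ belong to $\mathcal W$, because $\xi+\zeta^{1/3}/2\le\zeta^{1/3}$. Also, every $H\in\mathcal W$ has $D(H^c)\le3\zeta^{1/3}\le e^{-p}$. Thus $(A,P,D)$ is plausible on $\Omega_1\cap\Omega_2$.

On $\Omega_1$, every plausible region has $U$-mass at most $\pi_i(1+2q\rho)$. Hence
$$U(\hat A_i\triangle A)=2\pi_ie(\hat A_i)+U(\hat A_i)-\pi_i\le2\pi_i\big(e(\hat A_i)+\rho\big).\tag{7}$$
The two failure events therefore contribute at most $K\pi_i\rho$ to the expectation.

*Selection.* Condition on matches and unlabeled tokens in $\Omega_1\cap\Omega_2$. By maximality, some $A^0\in\mathcal N$ has $J(A,A^0)\le\varepsilon_0$. Then $e(A^0)\le KC\rho$ by (5).

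Let $\hat e$ denote the fraction of gold mentions missed. Take $K'C\rho\le\eta\le1$, with $K'$ so large that $e(A^0)\le\eta/4$ and, by (4), $\log N_0\le m\eta/200$. If $e(\hat A_i)\ge\eta$, then either $\hat e(A^0)\ge\eta/2$, or some $A'\in\mathcal N$ has $e(A')\ge\eta$ and $\hat e(A')<\eta/2$.

The first event has probability at most $e^{-m\eta/12}$. For a fixed $A'$, the second has probability at most $e^{-m\eta/8}$. If moreover $P(A')<2^{-j}$ with $j\ge4$, its probability is at most $2^m2^{-jm/2}\le2^{-jm/4}$. Lemma A.6 now gives
$$\Pr\big(e(\hat A_i)\ge\eta\big)\le e^{-m\eta/12}+N_0^{12}e^{-m\eta/8}+\sum_{j\ge4}N_0^{3(j+1)}2^{-jm/4}\le Ke^{-cm\eta}.$$
Integrating yields $\mathbb Ee(\hat A_i)\le K'C\rho+K/m\le KC\rho$, and (7) completes the proof. ∎

### Proof of Theorem 3.2

*Construction.* Let $U_0$ be the law of independent variables $t\sim\mathrm{Exp}(1)$, $r\sim\mathrm{Unif}[0,1]$ and $z\sim\mathrm{Unif}[-1,1]^{d-2}$. Let $\varepsilon$ be at most a small absolute constant, and let $1\le k\le(d-2)/8$.

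The sparse Varshamov–Gilbert lemma [30] gives a set $\mathcal V\subset\mathbb R^{d-2}$ with $\log|\mathcal V|\ge ck\log(ed/k)$. Each member has exactly $k$ nonzero entries, all equal to $\varepsilon/\sqrt k$, and distinct members are at distance at least $\varepsilon/\sqrt2$. For $u\in\mathcal V$ put
$$H_u=\{t>\tfrac14+u\cdot z\},\qquad P_u=U_0(\cdot\mid H_u).$$
By symmetry, $\alpha=U_0(H_u)$ does not depend on $u$. By Jensen's inequality, $\alpha\ge e^{-1/4-\varepsilon}>1/2$.

Choose distinct unit vectors $e_1,\dots,e_C\in\mathbb R^2$ and a large number $b$. Place cluster $i$ at $x=((t+b)e_i+re_i^\perp,\ z)$, with weight $\pi_i/\alpha$. Put the remaining mass at the origin. This defines $U$. For $u_1,\dots,u_C\in\mathcal V$ take
$$w_0=0,\qquad w_i(x)=e_i\cdot(x_1,x_2)-b-\tfrac14-u_i\cdot z.$$
For large $b$, we have $w_i>w_j$ on cluster $i$ for all $j\notin\{0,i\}$, and the origin has label $0$. Class $i$ is then a copy of $P_{u_i}$ with prior $\pi_i$, so (A1) and (A2) hold.

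*Separation.* For distinct $u,u'\in\mathcal V$,
$$U_0(H_u\triangle H_{u'})\ge e^{-1/2}\,\mathbb E\big[|(u-u')\cdot z|\,;\ |u\cdot z|,|u'\cdot z|\le\tfrac14\big]\ge c\varepsilon.\tag{8}$$
Indeed, the unrestricted expectation is at least $c|u-u'|$ by (F1). The excluded part is at most $K\varepsilon|u-u'|$ by the Cauchy–Schwarz and Chebyshev inequalities.

*Gold mentions.* Let $Q\propto e^{-(1/4-t)_+/\varepsilon}U_0$. Its normalizer is at most $e^{-1/4}+\varepsilon$, so
$$\mathrm{KL}(P_u\|Q)\le\log\frac{e^{-1/4}+\varepsilon}{\alpha}+\frac{\mathbb E(u\cdot z)^2}{2\alpha\varepsilon}\le3\varepsilon.$$

*Dictionary.* Let $D_0=U_0(\cdot\mid t\ge2L/3)$ and $D_u=D_0(\cdot\mid H_u)$. The number $\eta=D_0(H_u^c)$ does not depend on $u$. Since $2L/3-1/4\ge0.3L$, Hoeffding's inequality gives
$$\eta\le\Pr(u\cdot z>0.3L)\le e^{-0.045L^2/\varepsilon^2}\le0.2.$$
Moreover, $\eta=0$ if $\varepsilon\sqrt k\le0.3L$. We have $P_u(t\ge2L/3)\ge0.8e^{-2L/3}\ge q$, so $D_u\le P_u/q$.

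If $\eta\le\xi$, let the matches have law $D_0$. This satisfies (A3) and reveals nothing about $u$. Otherwise let them have law $D_u$, for which $\mathrm{KL}(D_u\|D_0)\le2\eta$.

Draw the $u_i$ independently and uniformly. Only the data of type $i$ depend on $u_i$. By Fano's inequality and (8), applied in each cluster, every learner has average risk at least $c\pi\varepsilon$ provided that
$$3m\varepsilon+2n\eta\,\mathbf 1\{\eta>\xi\}+\log2\le\tfrac12\log|\mathcal V|.\tag{9}$$

*Part (a), first term.* Let $c_*$ be a small absolute constant. Take
$$\varepsilon=c_*\min\{1,\ L/\sqrt{\log(1/\zeta)}\},\qquad k=\lfloor(d-2)/8\rfloor.$$
Since $\zeta\le1/2$, we have $\eta\le\zeta^{0.045/c_*^2}\le c_*\zeta$. If $\eta>\xi$, this gives $n\eta\le2c_*d$. The left side of (9) is thus at most $7c_*d+\log2$, while the right side is at least $cd$. So (9) holds.

*Part (a), second term.* Take
$$\varepsilon=c_*\min\{1,\ (L^2\ell/m)^{1/3}\},\qquad k=\min\big\{\lfloor(0.3L/\varepsilon)^2\rfloor,\ \lfloor(d-2)/8\rfloor\big\}.$$
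Then $\eta=0$. If the second entry attains the minimum, (9) follows from $m\le d$. Otherwise
$$0.04L^2/\varepsilon^2\le k\le c_*^{-2}\max\{L^2,(Ld)^{2/3}\}.$$
The upper bound, together with $k\le d$, gives $\ell\le K\log(1/c_*)\log(ed/k)$. The lower bound then gives
$$m\varepsilon\le c_*^3L^2\ell/\varepsilon^2\le Kc_*^3\log(1/c_*)\,k\log(ed/k).$$
So (9) holds for small $c_*$ and large $d$. The larger of our two values of $\varepsilon$ is at least $c_*\rho/2$, which proves (a).

*Part (b).* Take $k=\lfloor(0.3L/\varepsilon)^2\rfloor\le\sqrt d$, and use the same uniformly drawn $u$ in every cluster. Then $\eta=0$, so the data are independent of $u$. By (8), a classifier has risk at most $c\pi\varepsilon$ for at most one $u$. Hence $N\ge|\mathcal V|/2\ge d^{\,cL^2/\varepsilon^2}$. ∎

### Proof of Theorem 3.3

We learn each true region $A$ separately, with class law $P$ and match law $D\le P/q$. Put $\varepsilon'=\varepsilon/(10C)$. We choose a small $\omega$ depending on $(C,q,\varepsilon)$ in Step 4, and then $k$ and $\delta\le\omega^2/2$ in Step 2. Constants in $O(\cdot)$ do not depend on $d$ or on the instance. Sample sizes and repetitions are chosen so that the total failure probability per type is at most $1/(10C)$.

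For a linear function with variances $\sigma_P^2$ and $\sigma_D^2$, domination and the density bound in (F1) give
$$q^2\sigma_P^2/12\le\sigma_D^2\le\sigma_P^2/q.$$
Its two means differ by at most $\sigma_P/\sqrt q$. The standardized marginals of $D$ thus have exponential tails with constants depending only on $q$.

By Chebyshev's inequality, $d^{O(1)}$ matches give coordinates in which $|\mathbb E_DX|\le1$ and $\|\operatorname{Cov}D-I\|\le\delta$. In these coordinates $P$ has bounded mean, and covariance bounded above and below, in terms of $q$ alone. Another $d^{O(1)}$ matches estimate the cumulant tensors $\kappa_3,\dots,\kappa_k$ of $D$ to any prescribed inverse polynomial accuracy in $\|\cdot\|_{HS}$.

*Step 1: there is $M_0=O(1)$ such that $\|\kappa_j(u,\cdot)\|_{HS}\le M_0$ for unit $u$ and $3\le j\le k$.* Define symmetric tensor polynomials $\mathcal A_j$ by
$$\frac{e^{\theta\cdot x}}{\mathbb E_Pe^{\theta\cdot X}}=\sum_{j\ge0}\frac{\langle\mathcal A_j(x),\theta^{\otimes j}\rangle}{j!}.$$
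For $j\ge1$ and symmetric $\mathsf T$, we have $\mathbb E_P\mathcal A_j=0$ and $\partial_l\langle\mathcal A_j,\mathsf T\rangle=j\langle\mathcal A_{j-1},\mathsf T(e_l,\cdot)\rangle$. Iterating the Poincaré inequality in (F3) gives
$$\mathbb E_P\langle\mathcal A_j,\mathsf T\rangle^2=O(\|\mathsf T\|_{HS}^2).$$
The cumulants of $P$ satisfy $\kappa^P_{j+1}(u,\cdot)=\mathbb E_P[(u\cdot X)\mathcal A_j]$. By Cauchy–Schwarz, this tensor and $\mathbb E_D\mathcal A_j$ both have Hilbert–Schmidt norm $O(1)$.

The cumulant generating functions of $D$ and $P$ differ by $\log\sum_j\langle\mathbb E_D\mathcal A_j,\theta^{\otimes j}\rangle/j!$. Thus $\kappa_j-\kappa_j^P$ is a fixed finite combination of symmetrized products of the tensors $\mathbb E_D\mathcal A_l$. Its Hilbert–Schmidt norm is $O(1)$, which proves the claim.

*Step 2: a consequence of one-sided boundedness.* There are $k$ and $\delta$, depending only on $q$ and $\omega$, with the following property. Suppose that $|u|=1$, $|v|\le1$, $D(u\cdot x\ge-1/\omega)=1$, and $|\kappa_j(v,u,\dots,u)|\le3\delta$ for $3\le j\le k$. Then
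$$\operatorname{Cov}_D(v\cdot X,\ u\cdot X)\le\omega^2/2.$$

If not, take counterexamples with $k\to\infty$ and $\delta\to0$. The pairs $(v\cdot(X-\mathbb EX),\,u\cdot X)$ have uniform exponential tails. A subsequence therefore converges, in law and in all moments, to a pair $(Y,Z)$. It satisfies $Z\ge-1/\omega$, $\mathbb EY=0$ and $\sigma=\operatorname{Cov}(Y,Z)>0$. All joint cumulants of $(Y,Z,\dots,Z)$ of order at least three vanish.

These cumulants determine the Taylor series at $0$ of $\mathbb E[Ye^{-sZ}]/\mathbb Ee^{-sZ}$, which is analytic on a neighborhood of $[0,\infty)$. Hence this tilted mean equals $-\sigma s$ for all $s\ge0$.

On the other hand, let $g(s)=\log\mathbb Ee^{-sZ}$. The tilted law has relative entropy $sg'(s)-g(s)=o(s)$, because $g'(s)$ and $g(s)/s$ both tend to the finite number $\operatorname{ess\,sup}(-Z)$. Since $Y$ has an exponential moment, the Donsker–Varadhan inequality makes its tilted mean $o(s)$. This is a contradiction.

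*Step 3: a list of affine functions.* Fix a halfspace of $A$, defined by $w(x)=u\cdot x+b$ with $|u|=1$. Then $b\ge-1$. Suppose first that $b\le1/\omega$.

For $3\le j\le k$, draw an independent standard Gaussian tensor $g$ of order $j-2$. Put
$$B_g=\kappa_j(\cdot,\cdot,g),\qquad B_u=\kappa_j(\cdot,\cdot,u^{\otimes(j-2)}).$$
Write $g=\gamma u^{\otimes(j-2)}+g'$, where $\gamma\sim N(0,1)$ is independent of $g'$. Step 1 gives $\|B_u\|_{HS}\le M_0$. It also bounds the matrix variance of $B_g$ by $M_0^2$. By Jensen's inequality and the Gaussian matrix series bound [31, Theorem 4.1.1],
$$\mathbb E\|B_{g'}\|\le\mathbb E\|B_g\|\le M_0\sqrt{2\log(2d)}.$$

Set $\Gamma=KM_0\sqrt{\log(2d)}/\delta$. With probability at least $d^{-O(1)}$,
$$\gamma\in[\Gamma,\Gamma+1],\qquad\|B_{g'}\|\le4M_0\sqrt{2\log(2d)},\qquad\|g'\|_{HS}\le2d^{j/2}.$$
On this event, the matrix $\hat B_g$ computed from the estimated cumulant satisfies $\|\hat B_g/\Gamma-B_u\|\le\delta$. Let $F_j$ be the span of the eigenvectors of $\hat B_g/\Gamma$ whose eigenvalues exceed $2\delta$ in modulus. Weyl's inequality gives $\dim F_j\le M_0^2/\delta^2$. Also $|B_uv|\le3\delta|v|$ for $v\perp F_j$.

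With probability at least $d^{-O(1)}$, this happens for every $j$. Let $F=\sum_jF_j$, and let $v$ be the projection of $u$ onto $F^\perp$. Step 2 then applies, and
$$\operatorname{dist}(u,F)^2=v\cdot u\le\omega^2/2+\delta\le\omega^2.$$

Repeat the experiment $d^{O(1)}$ times, discarding runs with $\dim F>kM_0^2/\delta^2$. For each remaining run, list an $\omega$-net of the affine functions with slope in the unit ball of $F$ and intercept in $[-1,1/\omega]$. Add the constant function $1$. If $b>1/\omega$, replace $w$ by $w/b$, which is within $\omega$ of that constant. Represent the halfspace $\mathbb R^d$ by $w=1$.

The list has size $d^{O(1)}$. With high probability, each of the $C$ functions $w_l$ defining $A$ is within $2\omega$ of a listed function $w_l'$ in coefficient norm. In all cases, (F1) gives $P(w_l\le2\sqrt\omega)=O(\sqrt\omega)$, with a constant depending only on $q$.

*Step 4: trimming the other classes.* Put $\bar x=(x,1)$ and $\Theta=\omega^{-1/2}$. Starting from $W=0$, give each unlabeled point the weight
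$$\varphi(x)=e^{-\bar x^\top W\bar x}\,\mathbf 1\{|\bar x|^2\le\Theta d\}.$$
While some unit vector $v$ has $\mathbb E_{\hat U}[\varphi(x)(v\cdot\bar x)^2]>\Theta$, add $vv^\top/(\Theta d)$ to $W$. Since $1-e^{-s}\ge s/2$ on $[0,1]$, each update lowers $\mathbb E_{\hat U}\varphi$ by at least $1/(2d)$. The loop therefore ends within $2d$ updates, with $\operatorname{tr}W\le2/\Theta$.

The set $G=\{|\bar x|^2\le\Theta d,\ \bar x^\top W\bar x\le1\}$ then satisfies
$$P(G^c)=O(1/\Theta),\qquad\mathbb E_{\hat U}[\mathbf 1_G\,\bar x\bar x^\top]\preceq e\Theta I,$$
where the first bound is Markov's inequality. Form the candidate $G\cap\bigcap_l\{w_l'>\sqrt\omega\}$ for every $C$-tuple from the list. For the tuple found in Step 3, Markov's inequality shows that the candidate $A'$ satisfies
$$1-P(A')\le P(G^c)+\sum_l\Big(P(w_l\le2\sqrt\omega)+P(|w_l-w'_l|\ge\sqrt\omega)\Big)=O(C\sqrt\omega),$$
$$\hat U(A'\setminus A)\le\sum_l\hat U\big(G\cap\{|w_l-w_l'|>\sqrt\omega\}\big)\le4eC\sqrt\omega.$$
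The constants here depend only on $q$, so we can choose $\omega$ to make both bounds at most $\varepsilon'$.

*Step 5: selection.* The candidates and $A$ lie in a fixed class of VC dimension $O(d^2)$. With $d^{O(1)}$ unlabeled tokens, $|\hat U-U|\le\varepsilon'$ on this class. Keep the candidates of $\hat U$-mass at most $\pi_i+2\varepsilon'$; these include $A'$. Return a kept candidate $\hat A$ that contains the most gold mentions.

There are $d^{O(1)}$ candidates, all independent of the gold sample. By Hoeffding's inequality and a union bound, $O(\log d)$ gold mentions ensure $1-P(\hat A)\le3\varepsilon'$. The identity in (7) then gives $U(\hat A\triangle A)\le9\varepsilon'$. Combining the $C$ regions as in Section 3.2 yields $R(\hat f)\le\varepsilon$. ∎
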